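# Smoothed Swap Rounding for Normal Inference under Matroid and Multiple-Budget Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment with a scarce treatment may have to obey several hard constraints while treating each unit with a prescribed probability. Yamin, Kennedy and Wilder (2025) state a central limit theorem for the inverse probability weighted (IPW) estimator under swap rounding, for one budget and i.i.d. units. We construct a rounding design that gives asymptotic normality under **every matroid constraint**, and more generally whenever the feasible assignments span a polytope with short edges. This includes bounded integer costs and several budgeted arms. Feasibility and the prescribed probabilities hold exactly. For fixed bounded outcomes and probabilities away from 0 and 1, the Wasserstein error is $O(n^{-1/8}\log^{1/4}n)$, with no assumption on the quadratic variation. For i.i.d. units with two moments, the unadjusted IPW estimator attains the semiparametric efficiency bound and Wald intervals have exact asymptotic coverage. For matroids the design can be implemented in polynomial time.

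## 1 Introduction

The designer of a policy experiment rarely has a free hand. Assignment probabilities are often fixed in advance on grounds of need or fairness, and the realized assignment must be one that the program can deliver. Yamin et al. (2025) meet both demands by swap rounding when the only restriction is the number of treated units. Their main theorem asserts that the IPW estimator is then asymptotically normal, given i.i.d. units and a lower bound on the quadratic variation of the rounding martingale.

Take instead a housing program in which each applicant is eligible for only some apartments. A set of applicants can be treated only if it can be matched to apartments, which is a matroid constraint. Other programs have unequal costs, or one budget for each of several treatments. Dependent rounding still produces feasible assignments with the right marginals, but normality is in doubt. Which constraints become binding depends on earlier random choices, so the quadratic variation can remain random in the limit. With an unrestricted choice of pairs, this happens even for one budget (Proposition 2).

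We propose *smoothed swap rounding*. The design draws Gaussian scores, averages the highest-scoring feasible assignment over a small additional noise, and swap-rounds the result. The key observation is an entropy bound: the rates at which the optimizer makes its various swaps can be sensitive to only a few directions of the scores. Putting the additional noise in those directions forces the quadratic variation to concentrate for every bounded outcome vector.

Section 3 describes the design. Section 4 treats the IPW estimator and general linear estimators. Section 5 proves efficiency with covariates, and Section 6 treats computation. Proofs are in the Supplementary Material.

## 2 Related Works

For one budget, swap rounding is the pivotal method (Deville and Tillé, 1998; Srinivasan, 2001). With a fixed order it obeys a central limit theorem (Chauvet, 2015) and is strongly Rayleigh (Brändén and Jonasson, 2012). The closest general result we know is the central limit theorem of Sinai et al. (2026) for strongly Rayleigh designs. That class is limited in the constraints it can express. The support of a fixed-size strongly Rayleigh design is the set of bases of a matroid, and some matroids never arise (Brändén, 2007). Outside this class, Wang (2026) proves normality for a design that compares two matchings, and Davezies et al. (2024) obtain it for the cube method subject to a conjecture.

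For general matroids, the rounding literature supplies concentration bounds (Chekuri et al., 2010; Bansal, 2019). Ercan (2026) gives convex-order comparisons for certain classes of constraints. Such bounds do not identify a limit law. To our knowledge, no earlier design combines exact marginals with asymptotic normality on every matroid.

The efficiency bound is due to Hahn (1998). Armstrong (2022) extends it to dependent designs, and fine stratification attains it (Bai et al., 2023; see also Cytrynbaum, 2026). We attain it under constraints that may cut across any stratification. Our variance bound has the ridge form introduced for the Gram–Schmidt walk by Harshaw et al. (2024).

Several of our tools are borrowed. Optimizing random scores underlies order sampling (Rosén, 1997) and perturbed optimizers (Berthet et al., 2020). We use a martingale embedding as in Eldan et al. (2020), a second-order Poincaré argument in the spirit of Chatterjee (2009), the level-one inequality (Talagrand, 1996), online gradient ascent (Zinkevich, 2003), and the threshold argument of the isolation lemma (Mulmuley et al., 1987). The principle that small entropy permits few important directions appears in Eldan (2020).

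## 3 Problem Formulation

Let $\mathcal A\subseteq\{0,1\}^n$ be the feasible assignments, and let $p\in\operatorname{conv}\mathcal A$ be the prescribed probabilities. We seek a random assignment $A$ with three properties.

1. **Feasibility:** $A\in\mathcal A$ always.
2. **Exact marginals:** $\mathbb EA=p$.
3. **Normality:** for every bounded $w$, the law of $n^{-1/2}w\cdot(A-p)$ is close to Gaussian.

The condition $p\in\operatorname{conv}\mathcal A$ is necessary for the first two. The third needs a restriction on $\mathcal A$, since $\mathcal A$ might consist of just two opposite assignments. We say that $\mathcal A$ has *swap size* $s\ge1$ if adjacent vertices of $\operatorname{conv}\mathcal A$ differ in at most $s$ coordinates. Supplement A justifies the following values.

| Constraint | Swap size |
|---|---|
| Exactly $B$ units treated | $2$ |
| Treated set is a base of a matroid | $2$ |
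| Costs in $\{1,\dots,c\}$ with total cost $B$ | $2c$ |
| $K$ arms of fixed sizes (one coordinate per unit and arm) | $2K$ |

### 3.1 Proposed Approach: Smoothed Swap Rounding

Let $P$ be the smallest face of $\operatorname{conv}\mathcal A$ containing $p$, and let $L$ be the linear space parallel to $P$.

A *swap rounding* of $x\in P$ is any martingale in $P$ that starts at $x$, changes at most $s$ coordinates per step, and reaches a vertex in a bounded number of steps. One always exists. Choose an edge of the smallest face containing the current point. Move parallel to it, to one of the two ends of the feasible segment, with probabilities that preserve the mean. Each such step lowers the dimension of the face. We allow any rule for choosing the swaps.

Put $h(y)=\max_{x\in P}x\cdot y$. Let $a(y)$ be the maximizing vertex, which is unique for almost every $y$. For a positive definite $\Gamma$ and $Z\sim N(0,\Gamma)$, define $F(y)=\mathbb Eh(y+Z)$. Then
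$$\nabla F(y)=\mathbb E\,a(y+Z)\in P,\qquad H(y):=\nabla^2F(y)=\sum_d\rho_d(y)\,dd^\top. \tag{1}$$
Here $d$ runs over the differences of adjacent vertices of $P$, up to sign. The *swap rate* $\rho_d(y)>0$ is $|d|^{-1}$ times the integral of the $N(y,\Gamma)$ density over the walls across which $a(\cdot)$ jumps by $\pm d$. We measure the sensitivity of these rates by
$$R(y)=\sum_d\frac{\nabla\rho_d(y)\nabla\rho_d(y)^\top}{\rho_d(y)}.$$

Covariates enter through a positive semidefinite *balance matrix* $\Omega$ with $\Omega_{ii}\le\kappa/n$, where $\kappa\ge1$. The choice $\Omega=0$, $\kappa=1$ is allowed. Given a shift $\theta$ and scores $g\in\mathbb R^n$, define $y(g)$ and $x(g)$ by
$$y(g)+\Omega\,x(g)=\theta+g,\qquad x(g)=\nabla F(y(g)). \tag{2}$$

> **Algorithm 1 (Smoothed Swap Rounding).** Let $G\sim N(0,I)$. Put $\eta=n^{-1/4}$, $\ell=9s\log(3n)$, $\mathcal K=\{\Lambda\succeq0:\operatorname{tr}\Lambda=\sqrt n\}$ and $\Lambda_1=\eta^2I$.
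>
> *Tuning.* For $k=1,\dots,n^2$:
>
> 1. Set $\Gamma_k=\eta^2I+\Lambda_k$.
> 2. Choose $\theta_k\in L$ so that the maps $x_k,y_k$ defined by (2) from $(\theta_k,\Gamma_k)$ satisfy $\mathbb Ex_k(G)=p$.
> 3. Set $R_k=\mathbb E R(y_k(G))$, with $R$ computed from $\Gamma_k$.
> 4. Let $\Lambda_{k+1}$ be the Frobenius projection of $\Lambda_k+R_k/(\ell n^2)$ onto $\mathcal K$.
>
> *Sampling.* Draw one $G$, set $X=n^{-2}\sum_kx_k(G)$, and return any swap rounding $A$ of $X$.

Lemma 2 shows that (2) and step 2 have unique solutions, each given by a convex minimization. Outcomes play no part in the algorithm.

### 3.2 Notations and Assumptions

Unit $i$ has potential outcomes $Y_i(0),Y_i(1)$ of either sign, and we observe $Y_i=Y_i(A_i)$. They are fixed in Section 4 and random in Section 5. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $W_2$ for the quadratic Wasserstein distance, and $C$ for absolute constants. Throughout, $n\ge2$ and $\kappa s^2\le\sqrt n$. Define
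$$\delta_n=s^{9/2}\kappa^{3/2}\,n^{-1/4}\sqrt{\log n}.$$

## 4 Methodology

### 4.1 IPW Estimator

#### 4.1.1 Treatment effect estimator

Assume $0<p_i<1$. The sample effect is $\tau_S=n^{-1}\sum_i(Y_i(1)-Y_i(0))$, and its estimator is
$$\hat\tau=\frac1n\sum_i\left(\frac{A_iY_i}{p_i}-\frac{(1-A_i)Y_i}{1-p_i}\right).$$
Direct calculation gives
$$\hat\tau-\tau_S=\frac1n\,w\cdot(A-p),\qquad w_i=\frac{Y_i(1)}{p_i}+\frac{Y_i(0)}{1-p_i}. \tag{3}$$

**Proposition 1 (Feasibility and Unbiasedness).** *Algorithm 1 returns $A\in\mathcal A$ with $\mathbb EA=p$. Hence $\mathbb E\hat\tau=\tau_S$.*

Indeed, $X\in P$, $\mathbb EX=p$ and $\mathbb E[A\mid G]=X$.

#### 4.1.2 The martingale property does not give normality

**Proposition 2 (A Non-Normal Limit).** *There are bounded i.i.d. outcomes with zero treatment effect and a rule for choosing pairs such that swap rounding, applied directly to $p_i=1/2$ with budget $n/2$, gives*
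$$\sqrt n\,\hat\tau\xrightarrow{d}\tfrac12N(0,1)+\tfrac12N(0,2),$$
*a mixture of two normal laws. The quadratic variation of $\sqrt n\,\hat\tau$ exceeds $1/2$ with probability tending to one.*

Thus Theorem 1 of Yamin et al. (2025) needs a condition on how pairs are chosen. After our smoothing step, no such condition is needed.

#### 4.1.3 Variance

**Proposition 3 (Variance Bounds).** *For all $w,v\in\mathbb R^n$, we have $\operatorname{Var}(w\cdot A)\le3s^2|w|^2$ and*
$$\operatorname{Var}(w\cdot A)\le2s^2|w-\Omega v|^2+3s\,v^\top\Omega v+4s^2n^{3/4}\|w\|_\infty^2.$$

#### 4.1.4 Inference

Let $\sigma_n^2=n\operatorname{Var}(\hat\tau)$. Let $\nu$ be the largest eigenvalue of the correlation matrix of $A$, which depends only on the design. Put
$$\tilde\sigma^2=\frac\nu n\sum_i\left(\frac{A_iY_i^2}{p_i^2}+\frac{(1-A_i)Y_i^2}{(1-p_i)^2}\right).$$

**Theorem 1 (Design-Based Normality and Confidence Intervals).** *Let $A$ come from Algorithm 1, and let $w$ be as in (3).*

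*(a) We have*
$$W_2^2\big(\sqrt n(\hat\tau-\tau_S),\,N(0,\sigma_n^2)\big)\le C\delta_n\|w\|_\infty^2.$$
*If $\sigma_n>0$, then also*
$$\sup_t\left|\mathbb P\left(\frac{\sqrt n(\hat\tau-\tau_S)}{\sigma_n}\le t\right)-\Phi(t)\right|\le C\left(\frac{\delta_n\|w\|_\infty^2}{\sigma_n^2}\right)^{1/3}.$$

*(b) Suppose that $s$ is bounded, $\delta_n\to0$, $\liminf\sigma_n>0$, and $\varepsilon\le p_i\le1-\varepsilon$ for a fixed $\varepsilon>0$. Suppose also that, for $j=0,1$,*
$$\lim_{T\to\infty}\limsup_n\frac1n\sum_iY_i(j)^2\,\mathbf 1\{|Y_i(j)|>T\}=0.$$
*Then $\sqrt n(\hat\tau-\tau_S)/\sigma_n\xrightarrow{d}N(0,1)$, and $\hat\tau\pm z_{1-\alpha/2}\tilde\sigma/\sqrt n$ has asymptotic coverage at least $1-\alpha$.*

Part (a) is uniform over all matroids. For bounded $w$ and $\kappa$, the Wasserstein bound tends to zero even if $s$ grows like $n^c$ with $c<1/18$.

### 4.2 General Linear Estimators

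Theorem 1 follows from a bound for all linear estimators. Applied to unit–arm coordinates, it also covers contrasts in experiments with several arms.

**Theorem 2 (Normality of Linear Estimators).** *For every $\mathcal A$ of swap size $s$, every $p\in\operatorname{conv}\mathcal A$ and every $w\in\mathbb R^n$, the output of Algorithm 1 satisfies*
$$W_2^2\big(w\cdot(A-p),\,N(0,\operatorname{Var}(w\cdot A))\big)\le C\,n\,\delta_n\|w\|_\infty^2 .$$

## 5 Covariate-Balanced Smoothed Swap Rounding

We now turn to the superpopulation setting of Yamin et al. (2025). Let $(V_i,Y_i(0),Y_i(1))$ be i.i.d., with covariates in a Euclidean space and $\mathbb EY(j)^2<\infty$. Write $\mu_j(V)=\mathbb E[Y(j)\mid V]$ and $\tau=\mathbb E[Y(1)-Y(0)]$.

The set $\mathcal A$, the vector $p$ and the swap rule may depend on all the covariates, but not otherwise on the outcomes. Assume that $s$ is bounded by a constant and that $\varepsilon\le p_i\le1-\varepsilon$. Assume also that
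$$n^{-1}\textstyle\sum_i|p_i-e(V_i)|\to0\quad\text{in probability}$$
for some measurable $e$ with values in $[\varepsilon,1-\varepsilon]$. This permits the small adjustments needed to make $p$ feasible.

Take nested finite partitions $\Pi_n$ of the covariate space that together generate its Borel sets, with $K_n=o(n^{1/10})$ cells. Set
$$\kappa=n^{1/10},\qquad\Omega_{ij}=\frac\kappa n\,\mathbf 1\{V_i,V_j\text{ lie in the same cell of }\Pi_n\}.$$
Let $\hat\mu_{1i}$ and $\hat\mu_{0i}$ be the averages of $A_jY_j/p_j$ and $(1-A_j)Y_j/(1-p_j)$ over the units $j$ in the cell of unit $i$. Define
$$\hat\psi_i=\hat\mu_{1i}-\hat\mu_{0i}+\frac{A_i(Y_i-\hat\mu_{1i})}{p_i}-\frac{(1-A_i)(Y_i-\hat\mu_{0i})}{1-p_i},\qquad\hat\sigma^2=\frac1n\sum_i(\hat\psi_i-\hat\tau)^2.$$

**Theorem 3 (Efficiency and Exact Coverage).** *Under these assumptions, $\sqrt n(\hat\tau-\tau)\xrightarrow{d}N(0,\sigma_*^2)$ and $\hat\sigma^2\to\sigma_*^2$ in probability, where*
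$$\sigma_*^2=\operatorname{Var}\big(\mu_1(V)-\mu_0(V)\big)+\mathbb E\left[\frac{\operatorname{Var}(Y(1)\mid V)}{e(V)}+\frac{\operatorname{Var}(Y(0)\mid V)}{1-e(V)}\right].$$
*If $\sigma_*>0$, the coverage of $\hat\tau\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ tends to $1-\alpha$. Moreover, every design that has marginals $p$ and is independent of the outcomes, given the covariates, satisfies $\liminf n\operatorname{Var}(\hat\tau)\ge\sigma_*^2$.*

This is Hahn's bound, so the constraints cost nothing to first order. No continuity of $\mu_j$ or $e$ is required. The last assertion applies in particular to independent assignment and to the covariate-ordered rounding of Yamin et al. (2025).

## 6 Computation

The Gaussian integrals in Algorithm 1 can be simulated without losing exact marginals. We count oracle calls, real arithmetic operations, eigendecompositions, and Gaussian or uniform draws.

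**Proposition 4 (Polynomial Time for Matroids).** *Let $\mathcal A$ be the bases of a matroid given by an independence oracle, and let $p$ be rational. Algorithm 1 has a randomized polynomial-time implementation with the following properties. Whatever the outcome of its tuning phase, the output is feasible and has mean exactly $p$. With probability at least $1-1/n$ over that phase, the resulting design satisfies Proposition 3 and Theorem 2 with larger absolute constants.*

## 7 Discussion

Short swaps suffice for exact feasibility, exact marginals and normal inference to hold together, and with covariates they suffice for efficiency. Several limitations remain. We do not claim that the exponents in $\delta_n$ are optimal. We do not prove pairwise negative correlation, so the finite-sample comparison with independent assignment is replaced by Proposition 3 and the asymptotic optimality in Theorem 3. The design-based interval can be conservative. Finally, the running time is a polynomial of high degree, and we have not evaluated the method empirically.

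# Supplementary Material

## A Swap Sizes and Proof of Proposition 2

Adjacent vertices of a matroid base polytope differ by $e_i-e_j$ (Gelfand et al., 1987). This covers the first two rows of the table.

In the other rows, $\mathcal A$ is defined by linear equations. If $a,a'$ are adjacent, then no nonempty proper subset of the changes from $a$ to $a'$ preserves the equations. Otherwise $(a+a')/2$ would also be the midpoint of two other feasible points.

For costs, order the signed costs of the changes by taking a positive one whenever the current sum is at most zero, and a negative one otherwise. The partial sums stay in $\{-c+1,\dots,c\}$. With more than $2c$ changes, two of the first $2c+1$ partial sums, counting the empty one, coincide. This gives a forbidden subset.

For arms, the units that move form a directed multigraph on the arms, with equal in-degree and out-degree at each arm. It must be a single cycle, so at most $K$ units move.

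**Proof of Proposition 2.** Let $n$ be even and $Y_i(0)=Y_i(1)=V_i$, where the $V_i$ are fair bits. A swap treats one member of a pair at random and contributes $\pm2(V_i-V_j)$ to $n\hat\tau$.

Swap units 1 and 2 first. Let $N=n/2+o_p(n)$ be the size of the smaller covariate class among the other units. Form $N$ mixed pairs if unit 1 was treated, and $\lfloor N/2\rfloor$ otherwise. Pair the remaining units within classes, apart from at most one extra mixed pair. The quadratic variation of $\sqrt n\,\hat\tau$ tends to 2 in the first case and to 1 in the second. The central limit theorem for independent signs completes the proof. ∎

## B Properties of the Smoothed Optimizer

Assume that $P$ is not a single point, since otherwise there is nothing to prove. Throughout, $\Gamma\succeq\eta^2I$.

**Lemma 1.** *Formula (1) holds. At every $y$,*
$$H_{ii}\le\frac1{\sqrt{2\pi}\,\eta},\qquad\sum_j|H_{ij}|\le sH_{ii},\qquad H\preceq s\operatorname{diag}H, \tag{4}$$
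$$\frac{\nabla\rho_d^\top\Gamma\nabla\rho_d}{\rho_d}\le4\rho_d\log\frac1{\eta\rho_d}. \tag{5}$$
*Consequently, with $D=(3n)^s$,*
$$\operatorname{tr}(\Gamma R)\le4\big(\operatorname{tr}H\cdot\log(D/\eta)+1\big). \tag{6}$$

*Proof.* The gradient of $h$ is constant on the interior of the normal cone of each vertex. Across the normal cone of an edge with difference $d$, which is orthogonal to $d$, the gradient jumps by $d$. Thus the distributional Hessian of $h$ is the sum, over edges, of $dd^\top/|d|$ times surface measure on that cone. Gaussian convolution gives (1).

Each $d$ has entries in $\{0,\pm1\}$, at most $s$ of them nonzero. This gives the last two inequalities in (4). It also shows that there are at most $D$ directions and that $\sum_d\rho_d\le\operatorname{tr}H$. Gaussian integration by parts gives
$$H_{ii}=\mathbb E\big[(a_i(y+Z)-\tfrac12)(\Gamma^{-1}Z)_i\big]\le\frac1{\sqrt{2\pi}\,\eta}.$$

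For (5), let $\psi$ be the rate $\rho_d$ computed with covariance $\Gamma/2$. The bound just proved gives $0\le\psi\le1/\eta$. Put $\xi=\psi(y+(\Gamma/2)^{1/2}G)$, so that $\mathbb E\xi=\rho_d$. Integration by parts gives
$$u:=\mathbb E[G\xi]/\rho_d=(\Gamma/2)^{1/2}\nabla\rho_d/\rho_d.$$
By Jensen's inequality under the density $\xi/\rho_d$,
$$e^{|u|^2}\le\mathbb E[\xi e^{u\cdot G}]/\rho_d\le e^{|u|^2/2}/(\eta\rho_d).$$
Hence $|u|^2\le2\log(1/(\eta\rho_d))$, which is (5). Finally, sum the inequality $\rho\log\frac1{\eta\rho}\le\rho\log\frac D\eta+\frac1D$ over $d$ to obtain (6). ∎

Define
$$J=(I+\Omega H)^{-1},\qquad M=HJ.$$
The inverse exists because $\Omega H$ has nonnegative eigenvalues.

**Lemma 2.** *Equation (2) has a unique solution. It is smooth in $g$, and the Jacobians of $y$ and $x$ are $J$ and $M$, evaluated at $y(g)$. There is a unique $\theta\in L$ with $\mathbb Ex(G)=p$. The matrix $M$ is symmetric, and*
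$$J=I-\Omega M,\qquad M=J^\top HJ+M\Omega M, \tag{7}$$
$$w^\top Mw=\min_v\big\{(w-\Omega v)^\top H(w-\Omega v)+v^\top\Omega v\big\}, \tag{8}$$
$$0\preceq M\preceq H,\qquad H_{ii}\le2M_{ii}. \tag{9}$$

*Proof.* Consider the convex function
$$F^\Omega(z)=\min_v\big\{F(z-\Omega^{1/2}v)+|v|^2/2\big\}.$$
The minimization is strongly convex. With $z=\theta+g$ and $y=z-\Omega^{1/2}v$, its stationary points correspond exactly to solutions of (2), and $\nabla F^\Omega(z)=x(g)$. The implicit function theorem gives smoothness and the Jacobians.

Symmetry follows from $H(I+\Omega H)^{-1}=(I+H\Omega)^{-1}H$. The identity $(I+\Omega H)J=I$ gives the first part of (7), and then $J^\top HJ=(I-M\Omega)M$ gives the second. The convex quadratic in (8) is stationary at $v=Mw$, where its value is $w^\top Mw$ by (7). Taking $v=0$ shows that $0\preceq M\preceq H$.

The same quadratic is at least $w^\top Hw-2v^\top\Omega Hw+v^\top\Omega v$. Hence $M\succeq H-H\Omega H$. Since $|\Omega_{ij}|\le\kappa/n$, (4) and $\kappa s^2\le\sqrt n$ give
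$$(H\Omega H)_{ii}\le\frac\kappa ns^2H_{ii}^2\le\frac{H_{ii}}2.$$
This proves (9).

Finally, let $\Psi(\theta)=\mathbb EF^\Omega(\theta+G)-p\cdot\theta$. Because $h$ and $F$ are $\sqrt n$-Lipschitz,
$$\big|\Psi(\theta)-(h(\theta)-p\cdot\theta)\big|\le n+\sqrt{n\operatorname{tr}\Gamma}+\kappa n/2. \tag{10}$$
The point $p$ lies in the relative interior of $P$, so $\Psi$ is coercive on $L$. It is strictly convex there, since the edge directions span $L$ and hence $\ker M=\ker H=L^\perp$. Its gradient $\mathbb Ex(G)-p$ belongs to $L$. It therefore vanishes at exactly one point of $L$. ∎

**Lemma 3.** *Let $g\sim N(g_0,r^2I)$, and evaluate $H$ at $y(g)$. Then*
$$\mathbb EH_{ii}\le\frac2{\sqrt{2\pi}\,r}\le\frac1r.$$
*If $r=1$, then also $\mathbb P(\operatorname{tr}H>4n)\le e^{-\sqrt n/2}$.*

*Proof.* Fix a set $S$ of coordinates and the values of $g$ outside $S$. The map $g_S\mapsto x_S$ takes values in $[0,1]^S$ and has positive semidefinite Jacobian $M_{SS}$. If two distinct points have the same image, then $M_{SS}$ is singular along the segment joining them. So the map is injective on the set where $\det M_{SS}>0$, and a change of variables gives
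$$\int\det M_{SS}\,dg_S\le1. \tag{11}$$
Hence $\mathbb E\det M_{SS}\le(2\pi r^2)^{-|S|/2}$. The case $|S|=1$ and (9) prove the first claim.

Now take $r=1$ and $\lambda=\eta/s$. The eigenvalues of $\lambda M$ lie in $[0,1]$, where $2^t\le1+t$. Expanding the determinant into principal minors,
$$\mathbb E\,2^{\lambda\operatorname{tr}M}\le\mathbb E\det(I+\lambda M)\le(1+\lambda/\sqrt{2\pi})^n\le e^{0.4\lambda n}.$$
The event $\operatorname{tr}H>4n$ implies $\operatorname{tr}M>2n$. Since $\lambda n\ge\sqrt n$, Markov's inequality gives the second claim. ∎

## C Analysis of the Tuning Phase

**Lemma 4 (No Sensitive Direction).** *The average $\bar R=n^{-2}\sum_kR_k$ satisfies $\|\bar R\|\le3\ell\sqrt n$.*

*Proof.* By (6) and Lemma 3,
$$\operatorname{tr}(\Gamma_kR_k)\le4\big(n\log(D/\eta)+1\big)\le\ell n.$$
Therefore $\langle\Lambda_k,R_k\rangle\le\ell n$ and $\|R_k\|_F\le\operatorname{tr}R_k\le\ell n^{3/2}$.

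Put $\gamma=1/(\ell n^2)$. Projection onto $\mathcal K$ is nonexpansive, so for every $\Lambda\in\mathcal K$,
$$\|\Lambda_{k+1}-\Lambda\|_F^2\le\|\Lambda_k-\Lambda\|_F^2-2\gamma\langle R_k,\Lambda-\Lambda_k\rangle+\gamma^2\ell^2n^3.$$
Summing over $k$ and using $\|\Lambda_1-\Lambda\|_F^2\le2n$ gives $\sum_k\langle R_k,\Lambda-\Lambda_k\rangle\le\frac32\ell n^3$. Hence $\langle\bar R,\Lambda\rangle\le\frac52\ell n$. Take $\Lambda=\sqrt n\,uu^\top$ for a leading unit eigenvector $u$ of $\bar R$. ∎

**Lemma 5 (Little Is Left to Round).** *We have $\mathbb E\sum_iX_i(1-X_i)\le4sn^{3/4}$.*

*Proof.* We show that all the $x_k(G)$ are close to one random vertex. As in Lemma 2, minimizing $\mathbb Eh(\theta+G)-p\cdot\theta$ over $L$ gives a $\theta^\circ$ such that $a^\circ=a(y^\circ)$ has mean $p$, where $y^\circ=\theta^\circ+G$.

*Step 1: a margin inequality.* Ignore coordinates that are constant on $P$. Let $c_i$ be the loss in the maximum of $b\cdot y^\circ$ over vertices $b$ when we require $b_i\ne a_i^\circ$. Then $c_i=|y_i^\circ-t_i|$ for a threshold $t_i$ that depends only on the other coordinates of $y^\circ$. So $\mathbb P(c_i\le\beta)\le\beta$ for every $\beta>0$.

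For $x\in P$, write $x-a^\circ=\sum_b\lambda_b(b-a^\circ)$, where $\lambda_b\ge0$ and $b$ runs over the neighbors of $a^\circ$. Each $b$ differs from $a^\circ$ in at most $s$ coordinates $i$, and each of these has $c_i\le(a^\circ-b)\cdot y^\circ$. Therefore $\sum_ic_i|x_i-a_i^\circ|\le s(a^\circ-x)\cdot y^\circ$. It follows that
$$\|x-a^\circ\|_1\le\#\{i:c_i\le\beta\}+\frac s\beta(a^\circ-x)\cdot y^\circ. \tag{12}$$

*Step 2: the imbalance of $a^\circ$.* For almost every value of the other coordinates, varying $y_i^\circ$ changes the maximizer only at $t_i$. Exactly two vertices are optimal there, so they span an edge. Thus resampling one coordinate of $G$ changes at most $s$ coordinates of $a^\circ$. The Efron–Stein inequality for $\Omega^{1/2}a^\circ$ gives
$$\mathbb E(a^\circ-p)^\top\Omega(a^\circ-p)\le s^2\kappa/2.$$

*Step 3: the optimality gap.* Write $x=x_k(G)$ and $y=y_k(G)$. Since $\mathbb E(a^\circ-x)=0$, equation (2) gives
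$$\mathbb E(a^\circ-x)\cdot y^\circ=\mathbb E(a^\circ-x)\cdot(\theta_k+G)=\mathbb E(a^\circ-x)\cdot y+\mathbb E(a^\circ-x)^\top\Omega(x-p).$$
By Jensen's inequality and Gaussian integration by parts,
$$a^\circ\cdot y\le h(y)\le F(y)=x\cdot y+\operatorname{tr}(\Gamma_kH(y)).$$
We have $\operatorname{tr}\Gamma_k=2\sqrt n$, and $\mathbb EH\preceq sI$ by (4) and Lemma 3. So the first term is at most $2s\sqrt n$.

The inequality $(u-v)^\top\Omega v\le u^\top\Omega u/4$ and Step 2 bound the second term by $s^2\kappa/8$. The total is at most $3s\sqrt n$.

Take $\beta=sn^{-1/4}$ in (12) to get $\mathbb E\|x_k(G)-a^\circ\|_1\le4sn^{3/4}$. Average over $k$ and use $X_i(1-X_i)\le|X_i-a_i^\circ|$. ∎

## D Proof of Proposition 3

Let $\Delta_t$ be the increments of the final swap rounding. They are martingale differences with at most $s$ nonzero entries. Hence
$$\mathbb E\big(w\cdot(A-X)\big)^2=\sum_t\mathbb E(w\cdot\Delta_t)^2\le s\sum_iw_i^2\sum_t\mathbb E\Delta_{t,i}^2=s\sum_iw_i^2\,\mathbb EX_i(1-X_i).$$
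By Lemma 5,
$$\mathbb E\big(w\cdot(A-X)\big)^2\le\min\big\{s|w|^2/4,\ 4s^2n^{3/4}\|w\|_\infty^2\big\}. \tag{13}$$

Next, fix $k$ and all coordinates of $G$ except $G_i$. Let $f(u)$ be the value of $w\cdot x_k(G)$ at $G_i=u$, so that $f'=(Mw)_i$. Then
$$f(G_i)-\mathbb Ef(G_i)=\int f'(u)\big(\mathbf 1\{G_i>u\}-\mathbb P(G_i>u)\big)\,du.$$
Apply Minkowski's inequality, then Cauchy–Schwarz with $\int M_{ii}\,du\le1$ from (11). The Mills ratio bound $\Phi(1-\Phi)\le\sqrt{\pi/2}\,\Phi'$ then gives
$$\operatorname{Var}f(G_i)\le\left(\int|f'|\sqrt{\Phi(1-\Phi)}\right)^2\le\sqrt{\frac\pi2}\;\mathbb E_{G_i}\frac{(Mw)_i^2}{M_{ii}},$$
with $0/0=0$.

By (4) and (9), $M\preceq2s\operatorname{diag}M$. This implies $\sum_i(Mw)_i^2/M_{ii}\le2s\,w^\top Mw$. Also, $\mathbb EH\preceq(2s/\sqrt{2\pi})I$ by Lemma 3. The Efron–Stein inequality and (8) now yield
$$\operatorname{Var}(w\cdot x_k(G))\le\sqrt{2\pi}\,s\,\mathbb E\,w^\top Mw\le2s^2|w-\Omega v|^2+3s\,v^\top\Omega v.$$
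By convexity, the same bound holds for $w\cdot X$. Since $\mathbb E[A\mid G]=X$, adding (13) proves both claims, with $v=0$ for the first. ∎

## E Asymptotic Normality

### Proof of Theorem 2

By scaling, assume $\|w\|_\infty\le1$.

*Step 1: martingale embedding.* Let $(G_t)_{t\le1}$ be standard Brownian motion in $\mathbb R^n$ with $G_1=G$. Let $k$ be an independent uniform index in $\{1,\dots,n^2\}$. Below, $H,J,M,R$ are computed from $\Gamma_k$ at $y_k(G)$, and $\mathbb E_t$ averages over $k$ and $G$ given $G_t$. Itô's formula gives
$$w\cdot(X-p)=\int_0^1b_t\cdot dG_t,\qquad b_t=(\mathbb E_tM)w.$$
The quadratic variation is $Q=\int_0^1q_t\,dt$, where $q_t=|b_t|^2$ is a smooth function of $G_t$. We have $\mathbb EQ=\operatorname{Var}(w\cdot X)$.

By the Dambis–Dubins–Schwarz theorem, $w\cdot(X-p)=\mathsf B_Q$ for a Brownian motion $\mathsf B$ on an extended space, for which $Q$ is a bounded stopping time. Therefore
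$$W_2^2\big(w\cdot(X-p),N(0,\mathbb EQ)\big)\le\mathbb E(\mathsf B_Q-\mathsf B_{\mathbb EQ})^2=\mathbb E|Q-\mathbb EQ|\le\int_0^1\big(\mathbb E|\nabla q_t|^2\big)^{1/2}dt. \tag{14}$$
The last step is the Gaussian Poincaré inequality.

*Step 2: the gradient of $q_t$.* Fix $t<1$, a value of $G_t$, and a unit vector $u$. Write $b=b_t$. Differentiating $M=H(I+\Omega H)^{-1}$ with respect to the scores in direction $u$ gives $J^\top(\partial_{Ju}H)J$. By symmetry of the third derivative of $F$ and (1),
$$\tfrac12\partial_uq_t=\mathbb E_t\,\nabla^3F(Jb,Ju,Jw)=\mathbb E_t\sum_d(\nabla\rho_d\cdot Jw)(d\cdot Jb)(d\cdot Ju).$$
Use $|d\cdot Jb|\le s\|Jb\|_\infty$ and Cauchy–Schwarz with weights $\rho_d$:
$$\tfrac14(\partial_uq_t)^2\le\mathbb E_t\big[s^2\|Jb\|_\infty^2\,(Jw)^\top R\,(Jw)\big]\cdot\mathbb E_t\big[(Ju)^\top H(Ju)\big].$$
By (7) and (9), $J^\top HJ\preceq H$. By (4) and Lemma 3, $\mathbb E_tH\preceq s(1-t)^{-1/2}I$. Hence
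$$|\nabla q_t|^2\le\frac{4s^3}{\sqrt{1-t}}\;\mathbb E_t\big[\|Jb\|_\infty^2\,(Jw)^\top R\,(Jw)\big]. \tag{15}$$

*Step 3: bounds on the factors.* Let $\mathcal G=\{\operatorname{tr}H\le4n\}$ and $\pi_t=\mathbb E_t\mathbf 1_{\mathcal G^c}$. Lemma 3 gives $\mathbb E\pi_t\le e^{-\sqrt n/2}$. By (4), (6), (7) and (9), the norms of $H,J,M,R$ and $b$ are everywhere at most $n^C$.

On $\mathcal G$, for any vector $v$,
$$|\Omega^{1/2}Mv|^2\le v^\top Mv\le v^\top Hv\le4sn\|v\|_\infty^2.$$
Each row of $\Omega^{1/2}$ has norm at most $\sqrt{\kappa/n}$, and $Jv=v-\Omega Mv$. So on $\mathcal G$,
$$\|Jv\|_\infty\le3\sqrt{\kappa s}\,\|v\|_\infty,\qquad(Jw)^\top R\,(Jw)\le\Xi:=2w^\top Rw+8sn\operatorname{tr}(\Omega R).$$
Since $b=\mathbb E_t[HJw]$, the row bound in (4) and Lemma 3 give
$$\|b\|_\infty\le\max_i\mathbb E_t\big[sH_{ii}\|Jw\|_\infty\big]\le\frac{3\kappa^{1/2}s^{3/2}}{\sqrt{1-t}}+n^C\pi_t.$$
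Substituting these bounds into (15),
$$|\nabla q_t|^2\le(1-t)^{-3/2}\big(C\kappa^2s^7\,\mathbb E_t\Xi+n^C\pi_t\big).$$
Because $|w|^2\le n$ and $\operatorname{tr}\Omega\le\kappa$, Lemma 4 gives
$$\mathbb E\,\Xi\le10s\kappa n\|\bar R\|\le Cs^2\kappa n^{3/2}\log n.$$
Thus
$$\mathbb E|\nabla q_t|^2\le Cs^9\kappa^3n^{3/2}(\log n)(1-t)^{-3/2}=C(n\delta_n)^2(1-t)^{-3/2}.$$
Since $\int_0^1(1-t)^{-3/4}dt=4$, the right side of (14) is at most $Cn\delta_n$.

*Step 4: the final rounding.* Let $r=\mathbb E(w\cdot(A-X))^2$. By (13), $r\le4s^2n^{3/4}\le Cn\delta_n$. Replacing $X$ by $A$ moves the statistic by at most $\sqrt r$ in $W_2$. It raises the variance by $r$, which moves the matching normal law by at most $\sqrt r$. The triangle inequality finishes the proof. ∎

### Proof of Theorem 1

(a) The first bound is Theorem 2 applied to (3). Suppose a random variable is within $\omega$ of $N(0,1)$ in $W_2$. Chebyshev's inequality bounds its Kolmogorov distance from $N(0,1)$ by $\omega^2/u^2+u$ for every $u>0$. Take $u=\omega^{2/3}$.

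(b) Define $w'$ by (3) after setting outcomes larger than $T$ in absolute value to zero. By Proposition 3, replacing $w$ by $w'$ changes the normalized statistic in $L^2$, and its standard deviation, by at most $\sqrt3\,s|w-w'|/\sqrt n$. Apply (a) to $w'$, and let $n\to\infty$ and then $T\to\infty$. This gives the normal limit.

Proposition 3 also shows that $\nu$ is bounded. The same truncation gives $\tilde\sigma^2-\mathbb E\tilde\sigma^2\to0$ in probability: the bounded part has variance $O(1/n)$, and the remainder is small in $L^1$. Finally,
$$\sigma_n^2\le\frac\nu n\sum_ip_i(1-p_i)w_i^2\le\frac\nu n\sum_i\left(\frac{Y_i(1)^2}{p_i}+\frac{Y_i(0)^2}{1-p_i}\right)=\mathbb E\tilde\sigma^2.$$
The coverage claim follows. ∎

## F Proof of Theorem 3

The condition $\kappa s^2\le\sqrt n$ holds for large $n$. The parameters in Algorithm 1 are uniquely determined and continuous in $(p,\Omega)$ on the relative interior of each face, so the design is measurable. Write $\|u\|_n^2=|u|^2/n$. We use two facts.

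**(i)** Let $\xi_i$ be a fixed integrable function of $(V_i,Y_i(0),Y_i(1))$. Then, in probability,
$$\frac1n\sum_i|p_i-e(V_i)|\,|\xi_i|\to0,\qquad\frac1n\sum_iA_i\xi_i\to\mathbb E[e(V)\xi].$$
For bounded $\xi$, this follows from the assumption on $p$, Proposition 3 and the law of large numbers. Truncation gives the general case.

**(ii)** By martingale convergence, every square-integrable function of $V$ can be approximated in $L^2$ by a function $f_0$ that is constant on the cells of one fixed partition in the sequence. For large $n$, the vector $(f_0(V_i))_i$ equals $\Omega v$. Here $v_i=nf_0(V_i)/(\kappa n_i)$, and $n_i$ counts the units in the $\Pi_n$-cell of $V_i$. Moreover,
$$v^\top\Omega v\le nK_n\|f_0\|_\infty^2/\kappa=o(n).$$

*The limit law.* Let $\zeta_i(j)=Y_i(j)-\mu_j(V_i)$ and $m_i=\mu_1(V_i)/p_i+\mu_0(V_i)/(1-p_i)$. Then $\sqrt n(\hat\tau-\tau)=U_1+U_2+U_3$, where
$$U_1=\frac1{\sqrt n}\sum_i\big(\mu_1(V_i)-\mu_0(V_i)-\tau\big),$$
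$$U_2=\frac1{\sqrt n}\sum_i\left(\frac{A_i\zeta_i(1)}{p_i}-\frac{(1-A_i)\zeta_i(0)}{1-p_i}\right),\qquad U_3=\frac{m\cdot(A-p)}{\sqrt n}.$$

Choose $f_0$ within squared $L^2$ distance $\beta$ of $\mu_1/e+\mu_0/(1-e)$. By (i), $\|m-f_0\|_n^2\le\beta+o_p(1)$. Apply the first bound of Proposition 3 to $m-f_0$, and the second to $f_0$ using (ii). This gives
$$\mathbb E[U_3^2\mid V_{1:n}]\le6s^2\beta+o_p(1).$$
Since $\beta$ is arbitrary, $U_3\to0$ in probability.

Given $(V_{1:n},A)$, the summands of $U_2$ are independent and centered. By (i), their total variance converges in probability to the second term of $\sigma_*^2$. Before normalization they are dominated by the i.i.d. square-integrable variables $(|\zeta_i(0)|+|\zeta_i(1)|)/\varepsilon$. So the conditional Lindeberg condition holds in probability, and the conditional characteristic function of $U_2$ converges to a Gaussian one. The term $U_1$ depends only on $V_{1:n}$ and obeys the ordinary central limit theorem. This proves the stated limit.

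*The lower bound.* For any design as in the last assertion, $\mathbb E[U_3\mid V_{1:n}]=0$ and $\mathbb E[U_2\mid V_{1:n},A]=0$. The three terms are therefore orthogonal. Hence
$$n\operatorname{Var}(\hat\tau)\ge\mathbb EU_1^2+\mathbb EU_2^2\to\sigma_*^2.$$

*The variance estimator.* Let $\Pi$ be the orthogonal projection onto vectors that are constant on cells. Then $\hat\mu_1=\Pi u$, where $u_i=A_iY_i(1)/p_i$, and
$$u_i-\mu_1(V_i)=(A_i-p_i)Y_i(1)/p_i+\zeta_i(1).$$
Suppose first that $Y(1)$ is bounded. By Proposition 3, the second moment matrix of this vector given $V_{1:n}$ has bounded operator norm. Since $\Pi$ has rank at most $K_n$,
$$\mathbb E\|\Pi(u-\mu_1)\|_n^2=O(K_n/n)\to0.$$
The convergence extends to square-integrable $Y(1)$ by truncation, because $\Pi$ is a contraction. Also, $\|\Pi\mu_1-\mu_1\|_n\to0$ in probability by (ii). Thus $\|\hat\mu_1-\mu_1\|_n\to0$ in probability, and likewise for $\hat\mu_0$.

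Define $\psi_i$ like $\hat\psi_i$, with $\mu_j(V_i)$ and $e(V_i)$ in place of $\hat\mu_{ji}$ and $p_i$. By the preceding paragraph and (i), we have $\|\hat\psi-\psi\|_n\to0$ and $n^{-1}\sum_i(\psi_i-\tau)^2\to\sigma_*^2$ in probability. Hence $\hat\sigma^2\to\sigma_*^2$, and Slutsky's lemma gives the coverage. ∎

## G Proof of Proposition 4

We use standard polynomial-time routines for a matroid base polytope (Grötschel et al., 1988; Calinescu et al., 2011). They write a point as a convex combination of at most $n+1$ bases, find the smallest face containing a point, optimize a linear function over that face, and swap-round a point by randomized pipage rounding. Below, $c$ is a constant that can be chosen as large as needed, and the constants $C$ do not depend on it.

*Step 1: move away from the boundary.* Put $\beta=n^{-10}$. Decompose $p$ into bases and separate those of weight below $\beta$. This gives $p=(1-\beta_0)p'+\beta_0q$, where $q\in\operatorname{conv}\mathcal A$ and $\beta_0\le(n+1)\beta$. We run the algorithm for $p'$, with its face $P'$ and parallel space $L'$.

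Every rank inequality has slack zero or at least $\beta$ at $p'$. So $P'$ contains the relative ball of radius $r=\beta/\sqrt n$ about $p'$, and $h(\theta)-p'\cdot\theta\ge r|\theta|$ on $L'$. By (10) and convexity, every $\theta\in L'$ with $|\nabla\Psi(\theta)|\le r/2$ has norm at most $n^C$. The same holds for $\theta^\circ$.

*Step 2: approximate tuning.* Call a quantity *computable* if, for every fixed $c$, it can be approximated within $n^{-c}$ in polynomial time with failure probability at most $n^{-c}$.

The first three derivatives of $F$ are expectations of $a(y+Z)$ times polynomials of degree at most two in $\Gamma^{-1}Z$. These variables have polynomially bounded variances, so the derivatives are computable by averaging.

For a matroid, $\rho_{e_i-e_j}=-H_{ij}$. By (5), replacing each denominator $\rho_d$ in $R$ by $\max(\rho_d,n^{-c})$ changes $R$ by $O(n^{C-c})$. The modified matrix is computable and has a polynomially bounded Lipschitz constant.

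The minimization defining $F^\Omega$ is strongly convex with polynomially bounded Hessian. Gradient descent therefore makes $y(g)$ and $x(g)$ computable, and averaging does the same for $\nabla\Psi$ and $R_k$. The function $\Psi$ is convex, has Hessian at most $sI$, and has a minimizer of norm at most $n^C$. So gradient descent finds $\theta_k\in L'$ with $|\mathbb Ex_k(G)-p'|\le n^{-c}$.

Run each computation accurately enough that all of them succeed with probability at least $1-1/n$. The errors in $R_k$ add $O(n^{C-c})$ to the bound in Lemma 4. Apart from centering $X$, the identity $\mathbb Ex_k(G)=p'$ was used only in Step 3 of Lemma 5. Its error also contributes $O(n^{C-c})$ there, because $\theta_k$ and $\theta^\circ$ have polynomial norm. Thus all our bounds on $X$ persist up to absolute constants.

*Step 3: restore exact marginals.* Simulation produces an average $\tilde X$ of vertices of $P'$ with $\mathbb E|\tilde X-X|^2\le n^{-c}$. Draw polynomially many independent copies of $\tilde X$, with sample mean $\bar x$, and put
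$$q'=p'+\frac{1-\beta}\beta(p'-\bar x).$$
If $|q'-p'|\le r$, then $q'\in P'$. In that case choose one copy $\tilde X^*$ uniformly and set $X'=(1-\beta)\tilde X^*+\beta q'$. Otherwise set $X'=p'$.

In both cases $X'\in P'$, and its mean given the copies is exactly $p'$. Return a swap rounding of $X''=(1-\beta_0)X'+\beta_0q$. It is feasible and has mean $p$, whatever happened during tuning.

If tuning succeeded, then for large $c$ and sufficiently many copies the second case has probability at most $n^{-20}$. Coupling $X$ with a uniformly chosen copy gives $\mathbb E|X''-X|^2\le n^{-10}$. This changes standard deviations and Wasserstein distances in direction $w$ by at most $n^{-5}|w|$, and it changes the bound of Lemma 5 by at most 1. These errors are absorbed by the constants in Proposition 3 and Theorem 2. ∎
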